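# Solution sets of pseudoinvex programs without Condition C: a sharp regularity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Yang and Lee (J. Inequal. Appl., 2011) characterized the solution set of a nondifferentiable pseudoinvex program by upper Dini derivatives. They assumed radial upper semicontinuity, Conditions A and C, and suboddness of the derivative. We prove these characterizations in Banach spaces without Condition A, Condition C or suboddness, when the objective and the kernel are jointly regular enough. For a locally Lipschitz objective, continuity of the kernel in its second argument suffices. For a locally α-Hölder objective on a locally closed set, it suffices that the kernel be continuous in that argument and satisfy one identity of Condition C up to a locally uniform error $O(\lambda^\beta)$, where $\alpha(1+\beta)>1$. This threshold is sharp in the plane. On locally closed sets, the characterizations hold for all objectives with modulus of continuity ω and all kernels with modulus ρ if and only if $\omega(t\rho(t))=o(t)$. When Condition C does hold, Condition A and semicontinuity are superfluous and suboddness can be weakened. Applications to variational-like inequalities are included.

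**Keywords:** Solution sets, Pseudoinvex programs, Condition C, Dini directional derivatives, Moduli of continuity, Variational-like inequalities

## 1 Introduction

When a program has more than one minimizer, it is natural to ask how all of them can be recovered from a single one. Mangasarian [1] answered this question for convex programs. Jeyakumar and Yang [2] treated pseudolinear programs, Ansari et al. [3] treated η-pseudolinear programs, and Yang [4] treated differentiable pseudoinvex programs. The result closest to ours is due to Liu, Yang and Lee [5, Theorem 4.2]. It gives five descriptions of the solution set of a nondifferentiable pseudoinvex program in $R^n$, under radial upper semicontinuity, Conditions A and C, and suboddness of the upper Dini derivative. Later, Ansari and Rezaei [6] considered invariant pseudolinear programs with Dini derivatives, and Zhao et al. [7] considered pseudoinvex programs with the Clarke subdifferential. Further results for pseudoconvex and quasiconvex programs are in [8–10].

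To our knowledge, the nonsmooth theory for a general kernel η has continued to rest on Condition C of Mohan and Neogy [11]. This condition consists of two exact identities, and it is easily destroyed: Zălinescu [12] observed that it fails for $\eta(x,y)=x-y+(x-y)^2$. In [5] it serves to show that the segment from $y$ to $y+\eta(x,y)$ consists of solutions whenever $x$ and $y$ are solutions.

The characterizations need less than this. The segment may leave the solution set, provided that the objective does not grow along it to first order. In this paper, we determine how much regularity guarantees this. Theorem 4.1 proves the characterizations of [5] under each of five sets of hypotheses. Four of them use neither Condition A, nor Condition C, nor suboddness, but they require a continuous objective. The fifth keeps Condition C, allows discontinuous objectives, and strictly contains [5, Theorem 4.2]. Theorem 4.2 shows that the thresholds $\alpha(1+\beta)>1$ and $\omega(t\rho(t))=o(t)$ cannot be relaxed, even if every hypothesis of [5] except Condition C is imposed. Finally, we apply the results to Stampacchia-type and Minty-type variational-like inequalities.

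## 2 Preliminaries

Throughout, $X$ is a real Banach space, $\Gamma\subseteq X$ is nonempty, $f:\Gamma\to R$, and $\eta:\Gamma\times\Gamma\to X$. We write $B(y,r)$ for the closed ball and put $a^+=\max\{a,0\}$. The set Γ is *locally closed* if each $y\in\Gamma$ has an $r>0$ such that $\Gamma\cap B(y,r)$ is closed. Open sets and closed sets have this property.

**Definition 2.1.** (See [11]) *The set Γ is η-invex if $y+\lambda\eta(x,y)\in\Gamma$ for all $x,y\in\Gamma$ and $\lambda\in[0,1]$. On such a set, $f$ is prequasiinvex if*
$$f(y+\lambda\eta(x,y))\le\max\{f(x),f(y)\},\quad\forall x,y\in\Gamma,\ \forall\lambda\in[0,1].$$

We always assume that Γ is η-invex.

**Definition 2.2.** *If $z+td\in\Gamma$ for all small $t\ge0$, the upper and lower Dini derivatives are*
$$f'_+(z;d)=\limsup_{t\to0^+}\frac{f(z+td)-f(z)}{t},\qquad f'_-(z;d)=\liminf_{t\to0^+}\frac{f(z+td)-f(z)}{t}.$$

Both are positively homogeneous in $d$. As in [5], $f'_+$ is *subodd* if $f'_+(z;d)+f'_+(z;-d)\ge0$ for all $z$ and $d\neq0$. The function $f$ is *radially upper (lower) semicontinuous* if every function $\lambda\mapsto f(y+\lambda\eta(x,y))$ is so on $[0,1]$.

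**Condition A** (See [5]): $f(y+\eta(x,y))\le f(x)$ for all $x,y\in\Gamma$.

**Condition C** (See [11]): for all $x,y\in\Gamma$ and $\lambda\in[0,1]$,
$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\qquad \eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y).$$

We discard the first identity and allow an error in the second. Put
$$\Delta(x,y,\lambda):=\|\eta(x,y+\lambda\eta(x,y))-(1-\lambda)\eta(x,y)\|.$$

**Condition $\mathrm C_0$:** for all $x,y\in\Gamma$, $\Delta(x,y,\lambda)\to0$ as $\lambda\to0^+$.

**Condition $\mathrm C_\beta$** ($0<\beta\le1$): for all $x,y\in\Gamma$, there are $K>0$ and $r\in(0,1]$ such that
$$\Delta(x,z,\lambda)\le K\lambda^\beta,\quad\forall z\in\Gamma\cap B(y,r),\ \forall\lambda\in[0,r].$$

**Definition 2.3.** *A modulus is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A map $F$ on Γ is locally ω-continuous if each point has a neighborhood in Γ on which $\|F(z)-F(z')\|\le L\omega(\|z-z'\|)$ for some $L$.*

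The modulus $s^\alpha$, $0<\alpha\le1$, gives the locally α-Hölder maps. Every modulus is subadditive and satisfies $\omega(cs)\le c\,\omega(s)$ for $c\ge1$. Locally Lipschitz maps are locally ω-continuous for every ω.

**Remark 2.1.** *Condition C implies $\mathrm C_\beta$ for every $\beta\in[0,1]$. If every map $\eta(x,\cdot)$ is continuous, then $\mathrm C_0$ holds. If every such map is locally β-Hölder, then $\mathrm C_\beta$ holds.*

We shall use a mean value inequality for functions with jumps.

**Theorem 2.1.** *Let $g:[0,T)\to R$ be right-continuous, with finite left limits on $(0,T)$, and let $g(0)\le m$. Suppose that*

(1) *$J:=\sum_{0<u<T}|g(u)-g(u-)|<\infty$;*

(2) *whenever $g(t)>m$, there is $t'\in(t,T)$ with $g(t')\le g(t)$.*

*Then, $\liminf_{t\to T^-}g(t)\le m+J$.*

*Proof.* Fix $\varepsilon>0$ and let $J(t)=\sum_{0<u\le t}|g(u)-g(u-)|$. The set
$$H=\{t\in[0,T):g(t)\le m+\varepsilon+J(t)\}$$
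contains $0$. Suppose that $\tau:=\sup H<T$. If τ is a limit from the left of points of $H$, then
$$g(\tau-)\le m+\varepsilon+J(\tau)-|g(\tau)-g(\tau-)|.$$
Hence $\tau\in H$ in every case. If $g(\tau)\le m$, right-continuity gives a point of $H$ beyond τ. If $g(\tau)>m$, assumption (2) gives one. Both are impossible, so $\tau=T$. Letting $\varepsilon\to0$ completes the proof. ∎

## 3 Pseudoinvexity

In this section, we study when pseudoinvexity prevents first-order growth along η-segments.

**Definition 3.1.** (See [5]) *The function $f$ is pseudoinvex with respect to η if*
$$x,y\in\Gamma,\ f(x)<f(y)\ \Rightarrow\ f'_+(y;\eta(x,y))<0.$$

**Definition 3.2.** *The function $f$ is quasiinvex with respect to η if*
$$x,y\in\Gamma,\ f(x)\le f(y)\ \Rightarrow\ f'_+(y;\eta(x,y))\le0.$$

Every prequasiinvex function is quasiinvex, and [5] reaches quasiinvexity in this way. The next example shows that this route is closed once Condition C is dropped.

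**Example 3.1.** *Let $\Gamma=R^2$, $0<\alpha\le1$, $G(z)=z_2-z_1^2$, and*
$$f=|G|^\alpha,\qquad\eta(x,y)=x-y-\big(0,(x_1-y_1)^2\big).$$
*Direct expansion gives*
$$G(y+t\eta(x,y))=G(y)+t(G(x)-G(y))-t^2(x_1-y_1)^2,$$
*so $f$ is pseudoinvex. Its minimizers form the parabola $G=0$. For distinct minimizers $x,y$,*
$$f(y+t\eta(x,y))=|t(x_1-y_1)|^{2\alpha},\qquad \eta(x,y+\eta(x,y))\ne0.$$
*Thus prequasiinvexity and Conditions A and C all fail. For $\alpha\le1/2$, quasiinvexity fails too. For $\alpha>1/2$, it holds by Theorem 3.2 below.*

**Theorem 3.1.** *Let $f$ be pseudoinvex and locally Lipschitz, and let η satisfy Condition $\mathrm C_0$. Then, $f$ is quasiinvex.*

*Proof.* Let $f(x)\le f(y)$, and put $v=\eta(x,y)$ and $y_\lambda=y+\lambda v$. By $\mathrm C_0$,
$$\theta(t):=\sup_{0\le\lambda\le t}\|\eta(x,y_\lambda)-v\|\to0\quad(t\to0^+).$$
Take $t>0$ so small that $\theta(t)<\infty$ and the segment $[y,y_t]$ lies in a relatively open subset of Γ on which $f$ is $L$-Lipschitz. Fix $c>L\theta(t)$ and put $g(\lambda)=f(y_\lambda)-c\lambda$ on $[0,t)$.

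If $g(\lambda)>f(y)$, then $f(y_\lambda)>f(x)$. Hence,
$$f'_+(y_\lambda;v)\le f'_+(y_\lambda;\eta(x,y_\lambda))+L\theta(t)<c,$$
and $g$ takes smaller values immediately to the right of λ. Theorem 2.1, with $J=0$, gives $f(y_t)-ct\le f(y)$. Therefore $f(y_t)-f(y)\le Lt\theta(t)=o(t)$. ∎

If $f$ is not Lipschitz, its derivatives in two nearby directions need not be comparable, so we have to follow the kernel away from the segment. Condition $\mathrm C_\beta$ gives no control on a polygon with many short steps, because the errors $\lambda^\beta$ accumulate. We therefore take at most one step of each dyadic length. The resulting path is discontinuous, but the jumps of $f$ along it are summable. The summation over dyadic scales is borrowed from the proof of the sewing lemma [13].

**Theorem 3.2.** *Let $f$ be pseudoinvex on the locally closed set Γ, and let $\alpha,\beta\in(0,1]$. Suppose that*

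(1) *$f$ is locally α-Hölder;*

(2) *every $\eta(x,\cdot)$ is continuous, and η satisfies Condition $\mathrm C_\beta$;*

(3) *$p:=\alpha(1+\beta)>1$.*

*Then, whenever $f(x)\le f(y)$, there is a constant $N$ such that*
$$f(y+T\eta(x,y))\le f(y)+NT^p\quad\text{for all small }T>0.\tag{3.1}$$
*In particular, $f$ is quasiinvex.*

*Proof.* Write $V=\eta(x,\cdot)$ and $v=V(y)$. Choose $r\in(0,1]$ and $K,L,M\ge1$ such that $D=\Gamma\cap B(y,r)$ is closed, $\|V\|\le M$ on $D$, $f$ is α-Hölder on $D$ with constant $L$, and
$$\|V(z+\lambda V(z))-V(z)\|\le K\lambda^\beta,\quad\forall z\in D,\ \forall\lambda\in[0,r].\tag{3.2}$$
The last inequality follows from $\mathrm C_\beta$, since $\lambda\|V(z)\|\le M\lambda^\beta$. Fix $0<T\le r/M$.

(i) *Construction of the path.* Put $\ell_k=2^{-k}T$. The intervals of generation $k$ are $[i\ell_k,(i+1)\ell_k)$, $0\le i<2^k$. For $t\in[0,T)$, let $t_k$ be the left endpoint of the interval of generation $k$ containing $t$. Thus $t_0=0$, $t_{k+1}-t_k\in\{0,\ell_{k+1}\}$ and $t_k\to t$. Define
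$$z_0(t)=y,\qquad z_{k+1}(t)=z_k(t)+(t_{k+1}-t_k)V(z_k(t)).$$
By induction, $z_k(t)\in\Gamma$ and $\|z_k(t)-y\|\le Mt_k$, so $z_k(t)\in D$. The sequence is Cauchy. Its limit $z(t)$ belongs to $D$, and it satisfies $\|z(t)-y\|\le Mt$ and $z(0)=y$.

Let $A=K/(2^\beta-1)$. Summing (3.2) over the steps, and then using the continuity of $V$, we get
$$\|V(z_j(t))-V(z_k(t))\|\le A\ell_k^\beta\quad(j\ge k),\qquad\|V(z(t))-V(z_k(t))\|\le A\ell_k^\beta.\tag{3.3}$$
The point $z_k(t)$ depends on $t$ only through $t_k$. Hence the map
$$a_k(t):=z_k(t)+(t-t_k)V(z_k(t))$$
is affine on every interval of generation $k$. Since
$$z(t)-a_k(t)=\sum_{j\ge k}(t_{j+1}-t_j)\big[V(z_j(t))-V(z_k(t))\big],$$
inequality (3.3) yields
$$\|z(t)-a_k(t)\|\le A\ell_k^{1+\beta},\quad\forall t\in[0,T).\tag{3.4}$$

(ii) *The jumps.* By (3.4), $z$ is the uniform limit of the maps $a_k$. It is therefore right-continuous, has left limits in $D$, and is continuous except possibly at the dyadic points $i\ell_k$.

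Each dyadic point $u\in(0,T)$ is the midpoint of exactly one of our intervals. If that interval has generation $k$, then $a_k$ is continuous at $u$, and (3.4) gives $\|z(u)-z(u-)\|\le2A\ell_k^{1+\beta}$. There are $2^k$ such midpoints. For $g=f\circ z$, we obtain
$$J:=\sum_{0<u<T}|g(u)-g(u-)|\le L(2A)^\alpha\sum_{k\ge0}2^k\ell_k^p=\frac{L(2A)^\alpha}{1-2^{1-p}}\,T^p.\tag{3.5}$$

(iii) *Descent.* Suppose that $g(t)>f(y)$. By pseudoinvexity, $f'_+(z(t);V(z(t)))<0$.

There are infinitely many $k$ with $t_{k+1}=t_k$, for otherwise $t=t_k+\ell_k$ for some $k$. For such $k$, put $h=\ell_k/2$. Then $t$ and $t+h$ lie in the same interval of generation $k$, so $a_k(t+h)-a_k(t)=hV(z_k(t))$. From (3.3) and (3.4),
$$\|z(t+h)-z(t)-hV(z(t))\|\le3A(2h)^{1+\beta}.$$
The point $z(t)+hV(z(t))$ lies in Γ and within distance $M(t+h)\le r$ of $y$, so it lies in $D$. Consequently,
$$\frac{g(t+h)-g(t)}h\le\frac{f\big(z(t)+hV(z(t))\big)-f(z(t))}h+L(3A)^\alpha2^ph^{p-1}.$$
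Since $p>1$, the right-hand side is negative when $k$ is large. This verifies assumption (2) of Theorem 2.1 with $m=f(y)$.

(iv) *Conclusion.* Theorem 2.1 gives $\liminf_{t\to T^-}g(t)\le f(y)+J$. Since $a_0(t)=y+tv\in D$, inequality (3.4) gives $f(y+tv)\le g(t)+LA^\alpha T^p$. By the continuity of $f$,
$$f(y+Tv)\le f(y)+J+LA^\alpha T^p.$$
Together with (3.5), this proves (3.1). ∎

Next, we consider general moduli. The proof adapts the flow-invariance method of Nagumo [14], in the order-theoretic form used by Brézis and Browder [15].

**Theorem 3.3.** *Let $f$ be pseudoinvex on the locally closed set Γ. Suppose that one of the following holds:*

(1) *$f$ is locally ω-continuous and every $\eta(x,\cdot)$ is locally ρ-continuous, for moduli with $\omega(t\rho(t))=o(t)$ as $t\to0^+$;*

(2) *$f$ is Fréchet differentiable on Γ and every $\eta(x,\cdot)$ is continuous.*

*Then, $f$ is quasiinvex.*

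*Proof.* In both cases $f$ and the maps $\eta(x,\cdot)$ are continuous. Let $f(x)\le f(y)$, and put $v=\eta(x,y)$, $M=\|v\|+1$ and
$$\theta(t)=\sup\{\|\eta(x,z)-v\|:z\in\Gamma\cap B(y,Mt)\}.$$
Then $\theta(t)\to0$. Fix $t\in(0,1]$ so small that $\theta:=\theta(t)\le1$ and $D=\Gamma\cap B(y,Mt)$ is closed. We claim that there is $z^t\in\Gamma$ with
$$\|z^t-y-tv\|\le t\theta(t),\qquad f(z^t)\le f(y)+t^2.\tag{3.6}$$

Define a partial order on $R\times X$ by
$$(s,z)\preceq(s',z')\iff s\le s'\ \text{ and }\ \|z'-z-(s'-s)v\|\le\theta(s'-s).$$
This relation implies $\|z'-z\|\le M(s'-s)$. The set
$$Q=\{(s,z)\in[0,t]\times D:(0,y)\preceq(s,z),\ f(z)\le f(y)+t^2\}$$
is nonempty and closed. On a chain in $Q$, the second coordinate is an $M$-Lipschitz function of the first. By completeness, it converges as the first coordinate tends to its supremum, and the limiting pair is an upper bound in $Q$. Zorn's lemma gives a maximal element $(s,z)$ of $Q$.

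Suppose that $s<t$, and put $w=\eta(x,z)$. Since $\|w-v\|\le\theta$, for $0<h\le t-s$ we have $(s,z)\preceq(s+h,z+hw)$ and $z+hw\in D$. Moreover, $f(z+hw)\le f(y)+t^2$ for small $h$. This follows from continuity if $f(z)\le f(y)$, and from pseudoinvexity if $f(z)>f(y)$. This contradicts maximality. Hence $s=t$, and (3.6) holds.

In case (1), there is $K\ge1$ such that $\theta(t)\le K\rho(Mt)\le KM\rho(t)$ for small $t$. By (3.6),
$$f(y+tv)-f(y)\le t^2+L\omega(t\theta(t))\le t^2+LKM\,\omega(t\rho(t))=o(t).$$

In case (2), let ξ be the derivative of $f$ at $y$. Since $z^t=y+tv+o(t)$, (3.6) gives $t\,\xi(v)+o(t)\le t^2$. Thus $f'_+(y;v)=\xi(v)\le0$. ∎

Finally, we return to Condition C and make no continuity assumption.

**Definition 3.3.** *Let $x,y\in\Gamma$, $v=\eta(x,y)$ and $z=y+\lambda v$ with $0<\lambda<1$. The function $f$ has a spike at $z$ along $v$ if*

(1) *$f'_+(z;v)<0$ and $f'_+(z;-v)<0$;*

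(2) *there is $c<f(z)$ such that $f(z+tv)\le c$ for all but countably many $t$ in a neighborhood of $0$.*

Suboddness excludes (1), and radial lower semicontinuity excludes (2). So the following theorem contains [5, Theorem 3.1]. It also contains, for the upper derivative, the quasiconvexity of radially lower semicontinuous pseudoconvex functions [16, 17].

**Theorem 3.4.** *Let $f$ be pseudoinvex and let η satisfy Condition C. Then,*

(i) *Condition A holds;*

(ii) *for all $x,y\in\Gamma$, the set*
$$E(x,y)=\{\lambda\in[0,1]:f(y+\lambda\eta(x,y))>\max\{f(x),f(y)\}\}$$
*is at most countable;*

(iii) *$f$ is prequasiinvex if and only if it has no spike.*

*Proof.* Put $v=\eta(x,y)$, $y_\lambda=y+\lambda v$ and $\varphi(\lambda)=f(y_\lambda)$.

(i) Condition C gives $\eta(x,y_1)=0$, so $f'_+(y_1;\eta(x,y_1))=0$. Pseudoinvexity then gives $f(y_1)\le f(x)$.

(ii) By (i), $E(x,y)\subseteq(0,1)$. Let $\lambda\in E(x,y)$. Applying pseudoinvexity to $(x,y_\lambda)$ and to $(y,y_\lambda)$, and using Condition C, we get
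$$f'_+(y_\lambda;v)<0,\qquad f'_+(y_\lambda;-v)<0.\tag{3.7}$$
Hence λ is the unique maximizer of φ on some interval with rational endpoints. There are only countably many such intervals.

(iii) By (3.7) and (ii), each $\lambda\in E(x,y)$ gives a spike, with $c=\max\{f(x),f(y)\}$. So $f$ is prequasiinvex if it has no spike.

Conversely, suppose that $f$ has a spike at $y_\lambda$ along $v$. Choose $0<a<\lambda<b<1$ with $\varphi(a),\varphi(b)<\varphi(\lambda)$, and put $\mu=(b-a)/(1-a)$. The second identity of Condition C gives $y_b=y_a+\mu\eta(x,y_a)$. The first then gives
$$\eta(y_a,y_b)=-\mu\eta(x,y_a)=y_a-y_b.$$
Thus $y_\lambda$ lies on the segment from $y_b$ to $y_b+\eta(y_a,y_b)$, and $f$ is not prequasiinvex. ∎

## 4 Characterizations of the solution sets and their sharpness

We now turn to the program
$$(P)\qquad\min f(x)\quad\text{s.t. }x\in\Gamma.$$
Its solution set $S$ is assumed to be nonempty. Given $\bar x\in S$, we use the sets of [5]:
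$$\begin{aligned}
\tilde S&:=\{x\in\Gamma\mid f'_+(x;\eta(\bar x,x))=0\},\\
\tilde S_1&:=\{x\in\Gamma\mid f'_+(x;\eta(\bar x,x))\ge0\},\\
S^*&:=\{x\in\Gamma\mid f'_+(\bar x;\eta(x,\bar x))=f'_+(x;\eta(\bar x,x))\},\\
S_1^*&:=\{x\in\Gamma\mid f'_+(\bar x;\eta(x,\bar x))\le f'_+(x;\eta(\bar x,x))\},\\
\hat S&:=\{x\in\Gamma\mid f'_+(\bar x;\eta(x,\bar x))=0\}.
\end{aligned}$$

**Theorem 4.1.** *Let $f$ be pseudoinvex on an η-invex subset Γ of a Banach space, and let $\bar x\in S$. Suppose that one of the following holds:*

(a) *$f$ is locally Lipschitz and η satisfies Condition $\mathrm C_0$;*

(b) *Γ is locally closed, $f$ is locally α-Hölder, every $\eta(x,\cdot)$ is continuous, and η satisfies Condition $\mathrm C_\beta$, where $\alpha,\beta\in(0,1]$ and $\alpha(1+\beta)>1$;*

(c) *Γ is locally closed, $f$ is locally ω-continuous, and every $\eta(x,\cdot)$ is locally ρ-continuous, for moduli with $\omega(t\rho(t))=o(t)$;*

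(d) *Γ is locally closed, $f$ is Fréchet differentiable, and every $\eta(x,\cdot)$ is continuous;*

(e) *η satisfies Condition C and $f$ has no spike.*

*Then,*
$$S=\tilde S=\tilde S_1=S^*=S_1^*=\tilde S\cap\hat S.\tag{4.1}$$

*Proof.* By Theorems 3.1–3.4, $f$ is quasiinvex in each case. Since Γ is η-invex,
$$f'_+(y;\eta(x,y))\ge0,\quad\forall y\in S,\ \forall x\in\Gamma.\tag{4.2}$$
These two facts give $f'_+(y;\eta(x,y))=0$ for all $x,y\in S$. Hence $S\subseteq\tilde S\cap\hat S$.

The remaining inclusions are obtained as in [5]. By definition,
$$\tilde S\cap\hat S\subseteq\tilde S\subseteq\tilde S_1,\qquad\tilde S\cap\hat S\subseteq S^*\subseteq S_1^*.$$
Inequality (4.2) with $y=\bar x$ gives $S_1^*\subseteq\tilde S_1$. If $x\in\Gamma\setminus S$, pseudoinvexity gives $f'_+(x;\eta(\bar x,x))<0$. Therefore $\tilde S_1\subseteq S$. ∎

**Remark 4.1.** *Case (e) contains [5, Theorem 4.2] and shows that radial upper semicontinuity and Condition A can be deleted from it. The absence of spikes is strictly weaker than suboddness. For instance, $f(z)=\min\{2|z|,|z|+1\}$ is continuous and pseudoconvex on $R$, but $f'_+(1;1)+f'_+(1;-1)=-1$. Cases (a)–(d) do not require Condition C. In particular, (b) covers Example 3.1 for $\alpha>1/2$, where $S$ contains no nondegenerate segment.*

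If the sets are formed with the lower derivative, spikes do no harm.

**Corollary 4.1.** *Let $f$ be pseudoinvex, let η satisfy Condition C, and let $\bar x\in S$. Then, (4.1) holds when $f'_+$ is replaced by $f'_-$ in the definitions of the five sets.*

*Proof.* Let $x,y\in S$. By Theorem 3.4(ii), $y+\lambda\eta(x,y)\in S$ for arbitrarily small $\lambda>0$. Hence $f'_-(y;\eta(x,y))=0$. The rest of the preceding proof applies, because (4.2) also holds for $f'_-$ and $f'_-\le f'_+$. ∎

We now show that the thresholds in (b) and (c) are exact.

**Theorem 4.2.** *Let ω and ρ be moduli with $\limsup_{t\to0^+}\omega(t\rho(t))/t>0$. Then, there exist $f$ and η on $\Gamma=R^2$, and $\bar x\in S$, such that*

(1) *$f$ is pseudoinvex and locally ω-continuous, and every $\eta(x,\cdot)$ is locally ρ-continuous;*

(2) *Condition A holds and $f'_+$ is subodd;*

(3) *each of $\tilde S$, $S^*$, $S_1^*$ and $\tilde S\cap\hat S$ differs from $S$.*

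*Proof.* Put $\psi(s)=\int_0^1\omega(su)\,du$. Then ψ is a modulus with $\omega/2\le\psi\le\omega$. On $(0,\infty)$ it is continuously differentiable, with $\psi'(s)=(\omega(s)-\psi(s))/s>0$. For $s\in R$, put
$$P(s)=\int_0^s\rho(u^+)\,du,\qquad q(s)=P(s)P(1-s).$$
The function $q$ is continuously differentiable, and $q'$ is locally ρ-continuous. Both $q$ and $q'$ vanish outside $(0,1)$. Concavity gives $P(t)\ge t\rho(t)/2$ for $t\ge0$, so there is $c\in(0,1]$ with
$$q(t)=q(1-t)\ge c\,t\rho(t),\quad\forall t\in[0,1/2].\tag{4.3}$$
Let $e_1,e_2$ be the standard basis of $R^2$, and define
$$G(z)=z_2+q(z_1),\qquad f(z)=\psi(G(z)^+),$$
$$b(x,y)=q(y_1)+q'(y_1)(x_1-y_1)-q(x_1),\qquad\eta(x,y)=x-y-b(x,y)^+e_2.$$
The continuity assertions in (1) follow from these formulas, and $S=\{z\mid G(z)\le0\}$. A direct computation gives
$$\nabla G(y)^T\eta(x,y)=G(x)-G(y)+b(x,y)-b(x,y)^+\le G(x)-G(y).$$
If $f(x)<f(y)$, then $G(y)>0$ and $G(x)<G(y)$. Hence,
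$$f'_+(y;\eta(x,y))=\psi'(G(y))\,\nabla G(y)^T\eta(x,y)<0.$$
This proves (1).

Condition A follows from $G(y+\eta(x,y))=G(x)-b(x,y)^+\le G(x)$. Outside $S$, the function $f$ is differentiable, and on $S$ all its Dini derivatives are nonnegative. So $f'_+$ is subodd, and (2) holds.

Take $\bar x=(0,0)$, $u=(1,0)$ and $w=(2,0)$. These points lie in $S$, and $\eta(x,y)=x-y$ for any two of them. By (4.3), for $0<t\le1/2$,
$$f(\bar x+te_1)=f(u-te_1)=\psi(q(t))\ge\frac c2\,\omega(t\rho(t)),\qquad f(w-te_1)=0.\tag{4.4}$$
Consequently,
$$f'_+(u;\eta(\bar x,u))>0,\qquad f'_+(\bar x;\eta(w,\bar x))>0=f'_+(w;\eta(\bar x,w)).$$
Thus $u\notin\tilde S$ and $w\notin S_1^*$, which proves (3). ∎

**Remark 4.2.** *The equality $S=\tilde S_1$ follows from pseudoinvexity and (4.2) alone, so Theorem 4.2 breaks every characterization that can fail. Taking $\omega(s)=s^\alpha$ and $\rho(s)=s^\beta$, and using Remark 2.1, we see that (b) becomes false for every pair with $\alpha(1+\beta)\le1$. The construction up to (4.4) is valid for all moduli, so it also shows that the exponent $p$ in (3.1) is best possible.*

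The next two examples concern the side conditions of Theorem 4.1.

**Example 4.1.** *Let ω be a modulus with $\omega(s)/s\to\infty$ as $s\to0^+$. Let Γ be the closed cone of nonnegative sequences $z=(z_0,z_1,\dots)$ in $\ell^1$, and let $F\subset\Gamma$ consist of the finitely supported ones. Define*
$$f(z)=\Big(z_0-\sum_{k\ge1}2^{-k}\omega(z_k)\Big)^+,\qquad
\eta(x,z)=\begin{cases}(1,z_0,z_1,\dots),&z\in F,\\(-z_0,0,0,\dots),&z\in\Gamma\setminus F.\end{cases}$$
*The function $f$ is locally ω-continuous. An η-segment starting in $F$ stays in $F$, and one starting in $\Gamma\setminus F$ stays in $\Gamma\setminus F$. We have $\Delta(x,z,\lambda)\le2\lambda(1+\|z\|)$ for $z\in F$, and $\Delta(x,z,\lambda)=0$ otherwise. So $\mathrm C_\beta$ holds for all $\beta\in[0,1]$.*

*Suppose that $f(z)>0$, so that $z_0>0$. If $z\notin F$, then $f'_+(z;\eta(x,z))=-z_0<0$. If $z\in F$ and $z_n$ is its last nonzero coordinate, then for small $h>0$,*
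$$f(z+h\eta(x,z))-f(z)\le h-2^{-n-1}\omega(hz_n),$$
*and the derivative is $-\infty$. Hence $f$ is pseudoinvex. But $0\in S$ and $f'_+(0;\eta(\bar x,0))=1$ for every $\bar x\in S$. Therefore $S\ne\tilde S$. The same failure occurs when the feasible set is $F$, on which $\eta(x,\cdot)$ is Lipschitz.*

Thus, in Banach spaces, the Lipschitz assumption in (a) cannot be replaced by any weaker modulus. For $\alpha<1$, neither continuity of the kernel nor local closedness can be omitted from (b). We do not know whether these two assumptions are needed when $X$ is finite-dimensional.

**Example 4.2.** *Let $\Gamma=R$ and $\eta(x,y)=x-y$. Let $f$ be Thomae's function, that is, $f(m/n)=1/n$ for fractions in lowest terms with $n\ge1$, and $f=0$ at irrational points. It is upper semicontinuous, and Conditions A and C hold. At a rational point, $f'_+=-\infty$ in every nonzero direction, so $f$ is pseudoinvex.*

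*The set $S$ consists of the irrational numbers. The continued fraction convergents of $x\in S$ approach $x$ from both sides and satisfy $|x-m/n|<1/n^2$. Hence $f'_+(x;d)=+\infty$ for all $d\ne0$, and $\tilde S=\{\bar x\}$. So the absence of spikes cannot be omitted from (e).*

## 5 Variational-like inequalities

Following [5], let $S_{\rm SVLI}$ and $S_{\rm MVLI}$ be the sets of points $\bar x\in\Gamma$ that solve, respectively,
$$\text{(SVLI)}\qquad f'_+(\bar x;\eta(x,\bar x))\ge0,\quad\forall x\in\Gamma,$$
$$\text{(MVLI)}\qquad f'_+(x;\eta(\bar x,x))\le0,\quad\forall x\in\Gamma.$$

**Theorem 5.1.** *Under the hypotheses of Theorem 4.1,*
$$S_{\rm SVLI}=\tilde S=\tilde S_1=S^*=S_1^*=\tilde S\cap\hat S\subseteq S_{\rm MVLI}.$$

*Proof.* As in [5, Theorem 5.1], pseudoinvexity and (4.2) give $S_{\rm SVLI}=S$. Quasiinvexity gives $S\subseteq S_{\rm MVLI}$. Now apply (4.1). ∎

For a locally Lipschitz objective, the Minty inequality needs the identities of Condition C only to leading order. No continuity of the Dini derivative, as assumed in [5, Theorem 5.4], is required.

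**Theorem 5.2.** *Let $f$ be pseudoinvex and locally Lipschitz, and let $\bar x\in S_{\rm MVLI}$. Suppose that*

(1) *η satisfies Condition $\mathrm C_0$;*

(2) *$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y)+o(\lambda)$ as $\lambda\to0^+$, for all $x,y\in\Gamma$.*

*Then,*
$$S_{\rm MVLI}=S=\tilde S=\tilde S_1=S^*=S_1^*=\tilde S\cap\hat S.$$

*Proof.* By Theorems 4.1 and 5.1, it suffices to prove that $S_{\rm MVLI}\subseteq S$. Let $y\in S_{\rm MVLI}$ and $x\in\Gamma$. Put $v=\eta(x,y)$, $y_\lambda=y+\lambda v$ and $w_\lambda=\eta(y,y_\lambda)/\lambda$. By (2),
$$\theta(t):=\sup_{0<\lambda\le t}\|w_\lambda+v\|\to0\quad(t\to0^+).$$
Let $L$ be a Lipschitz constant of $f$ near $y$. For small $t$ and $0<\lambda\le t$, (MVLI) gives
$$f'_+(y_\lambda;-v)\le f'_+(y_\lambda;w_\lambda)+L\theta(t)\le L\theta(t).$$
For $c>L\theta(t)$, apply Theorem 2.1 to $g(s)=f(y_{t-s})-cs$ on $[0,t)$, with $m=f(y_t)$. We obtain $f(y)-ct\le f(y_t)$. Hence $f(y_t)-f(y)\ge-Lt\theta(t)$, and so $f'_+(y;v)\ge0$. By pseudoinvexity, $f(x)\ge f(y)$. Since $x$ was arbitrary, $y\in S$. ∎

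## References

1. Mangasarian, OL: A simple characterization of solution sets of convex programs. Oper Res Lett. **7**, 21–26 (1988)
2. Jeyakumar, V, Yang, XQ: On characterizing the solution sets of pseudolinear programs. J Optim Theory Appl. **87**, 747–755 (1995)
3. Ansari, QH, Schaible, S, Yao, JC: η-pseudolinearity. Riv Mat Sci Econ Soc. **22**, 31–39 (1999)
4. Yang, XM: On characterizing the solution sets of pseudoinvex extremum problems. J Optim Theory Appl. **140**, 537–542 (2009)
5. Liu, C, Yang, X, Lee, H: Characterizations of the solution sets of pseudoinvex programs and variational inequalities. J Inequal Appl. (2011)
6. Ansari, QH, Rezaei, M: Invariant pseudolinearity with applications. J Optim Theory Appl. **153**, 587–601 (2012)
7. Zhao, KQ, Wan, X, Yang, XM: A note on characterizing solution set of nonsmooth pseudoinvex optimization problem. Optim Lett. **7**, 117–126 (2013)
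8. Castellani, M, Giuli, M: A characterization of the solution set of pseudoconvex extremum problems. J Convex Anal. **19**, 113–123 (2012)
9. Ivanov, VI: Optimality conditions and characterizations of the solution sets in generalized convex problems and variational inequalities. J Optim Theory Appl. **158**, 65–84 (2013)
10. Ivanov, VI: Characterizations of solution sets of Fréchet differentiable problems with quasiconvex objective function. arXiv:1805.03847 (2018)
11. Mohan, SR, Neogy, SK: On invex sets and preinvex functions. J Math Anal Appl. **189**, 901–908 (1995)
12. Zălinescu, C: A critical view on invexity. arXiv:1203.1152 (2012)
13. Feyel, D, de La Pradelle, A: Curvilinear integrals along enriched paths. Electron J Probab. **11**, 860–892 (2006)
14. Nagumo, M: Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. Proc Phys-Math Soc Japan. **24**, 551–559 (1942)
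15. Brézis, H, Browder, FE: A general principle on ordered sets in nonlinear functional analysis. Adv Math. **21**, 355–364 (1976)
16. Diewert, WE: Alternative characterizations of six kinds of quasiconcavity in the nondifferentiable case with applications to nonsmooth programming. In: Schaible, S, Ziemba, WT (eds.) Generalized Concavity in Optimization and Economics, pp. 51–93. Academic Press, New York (1981)
17. Ivanov, VI: Characterizations of pseudoconvex functions. arXiv:1806.07931 (2018)
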